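# A Four-Input Monotonic Lattice Classifier That Calibrated Monotonic Lattices of Fixed Size Cannot Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract** A binary classifier can be monotonic even when the function it thresholds is not. For two-input lattice classifiers, Kraft and Gupta showed that calibrating the inputs of a monotonic lattice recovers this extra freedom. We determine how far their result extends. For three inputs, every monotonic lattice classifier is reproduced, on any finite set of points off its zero set, by a monotonic additive model. For four inputs, we give one explicit monotonic lattice classifier with the following property. For every model size and every $\varepsilon>0$, there is a finitely supported input distribution on which every ensemble of calibrated monotonic lattices of that size has error at least $1/2-\varepsilon$. The calibrators may be arbitrary monotonic functions. The same bound holds for monotonic tensor-product splines of bounded degree with a bounded number of knots. The distribution depends on the size and on $\varepsilon$, and is obtained by compactness. We also show that a small deep lattice network that multiplies clipped hidden units represents this classifier exactly.

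**Keywords** shape constraints · classification · lattice models · lower bounds

## 1 Introduction

Monotonicity constraints guarantee that improving an input never turns a positive decision into a negative one. The usual way to obtain this guarantee is to threshold a monotonic function. That constrains every level set of the function, although the classifier uses only one.

Kraft and Gupta [6] asked what is lost in this way, and studied the question for lattice models. For $D=2$ inputs they showed, under nondegeneracy assumptions, that nothing is lost if each input is first passed through a monotonic *calibrator*. They remarked that their construction extends to special cases with $D=3$, and a count of degrees of freedom led them to expect failure in general for $D\ge3$. Their simulations with $D=4$ showed no loss in accuracy, and they hypothesized that thresholding a more flexible monotonic function is enough in practice.

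This leaves two questions. At which dimension does calibration stop being sufficient? And when it does, can the loss be kept small by a fixed amount of extra flexibility, such as more cells or more lattices? In this paper, we answer both questions for worst-case data.

### 1.1 Background on Lattice Models and Lower Bounds

A lattice is a look-up table extended to a cube by interpolation. Unless we say otherwise, the interpolation is multilinear. A lattice is a monotonic function exactly when its table is monotonic [5]. Larger monotonic models are built by adding cells and calibrators [5], by summing calibrated lattices [4], and by stacking layers into deep lattice networks [13]. Shape-constrained splines are a related function class [10].

The closest lower bounds that we know concern neural networks. Mikulincer and Reichman [7] showed that monotonic threshold networks can need to be much larger than unconstrained ones as the dimension grows. Bakaev et al. [2] showed that monotonic ReLU networks cannot approximate the maximum of two numbers, because of a restriction on their gradients that holds at every size. In our setting the dimension and the target are fixed, the target is itself a single lattice, and the competing models can fit any monotonic data set if their size may depend on the data.

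### 1.2 Main Contributions

First, we show in Section 3 that calibration is sufficient for $D=3$ on all finite data off the zero set of the target. If the target has positive partial derivatives on its zero set and takes both signs, the representation is exact on the whole cube.

Second, and this is our main result, we show in Section 4 that for $D=4$ the worst-case error jumps from $0$ to $1/2$. A single 16-parameter target holds every fixed-size ensemble of calibrated monotonic multi-cell lattices to within $\varepsilon$ of chance, on a distribution depending on the size and on $\varepsilon$. The bound also covers monotonic tensor-product splines of fixed size, and Boolean combinations of a fixed number of these models. The constant $1/2$ is the largest possible, since a constant classifier always has error at most $1/2$.

Third, we show in Section 5 that the lower bound does not extend to all deep lattice networks. We also explain why the simulations in [6] could not have detected the gap.

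## 2 Preliminaries

*Monotonic* means nondecreasing in every input. A function $f$ defines the classifier $I_{f>0}$. A single-cell lattice with $m$ inputs is a multilinear function
$$G(c)=\sum_{k\in\{0,1\}^m}v_k\,\theta_k(c),\qquad \theta_k(c)=\prod_{i=1}^m c_i^{k_i}(1-c_i)^{1-k_i},\qquad c\in[0,1]^m .$$
A *monotonic lattice classifier* is a monotonic $I_{f>0}$ in which $f$ is a single-cell lattice. We compare these with two classes of monotonic functions on $[0,1]^D$.

The class $\mathcal L_m$ consists of the functions
$$F(\xi)=G\big(c_1(\xi_{d_1}),\dots,c_m(\xi_{d_m})\big),\tag{1}$$
where $G$ is a monotonic single-cell lattice and the calibrators $c_i:[0,1]\to[0,1]$ are arbitrary monotonic functions. Several calibrators may read the same input. The calibrated monotonic lattices of [6] lie in $\mathcal L_D$.

A sum of functions of the form (1) is again of that form, with the values of $m$ added. So is a monotonic single-cell lattice applied to such functions with values in $[0,1]$. A calibrated monotonic lattice with $K$ cells per axis lies in $\mathcal L_{KD}$. To see this, replace $c_d$ by the $K$ calibrators $\min\{1,\max\{0,Kc_d-j\}\}$, $0\le j<K$, and index the original table by the number of ones in each group. Thus every fixed architecture for an ensemble of calibrated monotonic lattices lies in some $\mathcal L_m$.

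The class $\mathcal P_m$ consists of the monotonic functions for which each axis can be partitioned into at most $m$ intervals so that the function is a polynomial of degree at most $m$ on each product of intervals. The knots are free, and it does not matter how monotonicity is enforced.

We write $\mathbf 1=(1,\dots,1)$. *Eventually* means for all sufficiently large $n$.

## 3 Three Inputs: Calibration Is Sufficient

An *additive model* is a sum $\varphi(\xi)=\sum_d\varphi_d(\xi_d)$ of continuous monotonic functions. After rescaling, it is a calibrated monotonic lattice with a linear table.

It is classical in nomography that a trilinear equation can generically be put in additive form locally [8]. The quadratics $q_d$ below are also standard for multilinear equations (see, e.g., [1]). What we need is a representation that is global and monotonic and that covers degenerate targets.

**Theorem 1.** *Let $I_{f>0}$ be a monotonic lattice classifier with $D=3$, and let $Z$ be the zero set of $f$ in $[0,1]^3$.*

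1. *If $f$ takes both signs and all its partial derivatives are positive on $Z$, then some additive model has the same sign as $f$ on all of $[0,1]^3$.*
2. *In every case, for each finite subset of $[0,1]^3\setminus Z$, some additive model has the same sign as $f$ on that subset.*

*Proof* Call the inputs $x,y,z$.

(1) Along an increasing polygonal path, $f$ is strictly increasing at each of its zeros. Hence $f(0)<0<f(\mathbf 1)$, and the path $0\to\xi\to\mathbf 1$ contains exactly one zero $\rho(\xi)$. By uniqueness and compactness, $\rho$ is continuous. It fixes $Z$ and maps the open cube into itself. So $Z$ is connected, and $Z\cap(0,1)^3$ is a connected smooth surface that is dense in $Z$.

Write $f=A+By+Cz+Eyz$ with coefficients depending on $x$. Then $q_1=f_yf_z-ff_{yz}=BC-AE$ depends only on $x$. Define $q_2(y)$ and $q_3(z)$ in the same way. On $Z$,
$$q_1f_x=q_2f_y=q_3f_z=f_xf_yf_z>0 .$$
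The projection of $Z$ to axis $d$ is a compact interval on which $q_d>0$. Choose $\varphi_d\in C^1[0,1]$ with positive derivative, equal to $1/q_d$ on that interval. Then $\nabla\varphi$ is parallel to $\nabla f$ on $Z$. So $\varphi$ is constant on $Z$, and we make this constant zero.

If $f(\xi)>0$, then $\rho(\xi)\le\xi$ and $\rho(\xi)\ne\xi$, so $\varphi(\xi)>0$. The case $f(\xi)<0$ is symmetric.

(2) We may assume that both signs occur in the data. Small changes of $f$ do not change the labels. By composing $f$ with a slight contraction toward the center, we may therefore assume that $I_{f>0}$ is monotonic on an open box $\Omega\supset[0,1]^3$. All partial derivatives are then nonnegative at the zeros in $\Omega$.

If they are positive on $Z$, apply (1). Otherwise, say $f=f_z=0$ at some point, so that $f$ vanishes on a line in direction $z$. Translate $x$ and $y$ so that this line is $x=y=0$. Then
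$$f=a(z)x+b(z)y+e(z)xy$$
with $a,b,e$ affine and $a,b\ge0$ on an open interval containing $[0,1]$.

If $a\equiv0$, then $f=y(b+ex)$, and $b+ex=f_y(x,0,z)\ge0$. The data are then labeled by the sign of $y$. The case $b\equiv0$ is symmetric.

Otherwise $a,b>0$, and $f/a=x+\mu(z)y+\sigma(z)xy$ with $\mu>0$. At zeros in $\Omega$ we have $y(\mu'+\sigma'x)\ge0$. The zeros near $x=y=0$ satisfy $x=-\mu y/(1+\sigma y)$, with $y$ of either sign. This forces $\mu'=0$, and then $\sigma'\le0$. On $Z$,
$$f_xf_y/a^2=(1+\sigma y)(\mu+\sigma x)=\mu>0 .$$
So $f_x,f_y>0$ on $Z$. Since $x(1+\sigma y)=-\mu y$, we also have $xy<0$ on $Z$ unless $x=y=0$.

Now let $f_\eta=f+\eta z$ with $\eta>0$ small. Its zeros in the cube are close to $Z$, so its $x$- and $y$-derivatives are positive there. At those zeros,
$$\frac{\partial_zf_\eta}{a}=\sigma'xy+\eta\,\frac{a(0)}{a(z)^2}.$$
This is positive if $xy\le0$. The zeros with $xy>0$ approach $x=y=0$ as $\eta\to0$, and satisfy $|x|+\mu|y|\le|\sigma xy|+O(\eta)$. For them $xy=O(\eta^2)$, so the expression is again positive. Apply (1) to $f_\eta$. ∎

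## 4 Four Inputs: Calibration Is Not Sufficient

### 4.1 The Target Classifier

Call the inputs $x,y,z,t$, and put
$$u=\frac{x+y}{2},\qquad \delta=\frac{x-y}{2},\qquad \ell=u+z-1 .$$
Our target is
$$f^*=(2-tu)\,\ell+t\delta^2=2\ell+t\big(u(1-z)-xy\big).\tag{2}$$
The second form shows that $f^*$ is multilinear. Table 1 gives its parameters.

**Table 1:** The look-up table of $2f^*$. Of the 32 linear constraints for a monotonic function, only the one between the two bold entries fails.

| $(z,t)$ | $x+y=0$ | $x+y=1$ | $x+y=2$ |
|---|---|---|---|
| $(0,0)$ | −4 | −2 | 0 |
| $(0,1)$ | −4 | −1 | 0 |
| $(1,0)$ | 0 | 2 | **4** |
| $(1,1)$ | 0 | 2 | **2** |

The function $f^*$ is monotonic in $x$ and $y$ and strictly increasing in $z$. It has the sign of $\ell+t\delta^2/(2-tu)$, which is monotonic in $t$. So $I_{f^*>0}$ is a monotonic lattice classifier.

**Theorem 2.** *For every $m\ge1$ and $\varepsilon>0$, there are $\lambda\in(0,1/8]$ and a finitely supported distribution of points $p\in(1/8,7/8)^4$ with $f^*(p)=0$ such that every $F\in\mathcal L_m\cup\mathcal P_m$ satisfies*
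$$\Pr_p\big[F(p-\lambda\mathbf 1)\le0<F(p+\lambda\mathbf 1)\big]\le\varepsilon .\tag{3}$$
*In particular, if the input is $p\pm\lambda\mathbf 1$ with an independent fair sign and is labeled by $I_{f^*>0}$, then every such $I_{F>0}$ has error at least $(1-\varepsilon)/2$.*

Adding unused inputs gives the same error bound for every $D>4$.

**Corollary 3.**

1. *On the distribution of Theorem 2, every Boolean function of $k$ classifiers $I_{F_j>0}$, with $F_j\in\mathcal L_m\cup\mathcal P_m$, has error at least $(1-k\varepsilon)/2$.*
2. *Under the uniform distribution on $[0,1]^4$, the error of $I_{F>0}$ against $I_{f^*>0}$ is bounded below on $\mathcal L_m\cup\mathcal P_m$ by a positive constant depending only on $m$.*

*Proof* If the Boolean function labels both points $p\pm\lambda\mathbf 1$ correctly, the event in (3) holds for some $F_j$. A union bound gives (1).

For (2), take $\varepsilon=1/2$. Each $F$ mislabels some point $p\pm\lambda\mathbf 1$. By monotonicity it then mislabels the open cube between that point and $p$, which has volume $\lambda^4$. ∎

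A continuous piecewise linear function on a box is a maximum of minima of its affine pieces [9]. If the function is monotonic, those pieces have nonnegative slopes. Part (1) therefore covers any monotonic piecewise linear network of fixed size placed on top of models of the form (1). Examples are min-max networks [11] and monotonic deep lattice networks that use simplex interpolation and piecewise linear hidden calibrators.

The rest of this section proves Theorem 2. The idea is that through a given point $(z,t)$, the target has decision curves of arbitrarily small slope, selected by $(x,y)$. A model whose interpolation weights vary by a bounded factor can typically follow only a bounded range of slopes. If a calibrator is steep enough to escape this bound, then either it can be deleted, or it forces a product form whose decision curves cannot cross.

### 4.2 Agreement Sets

Let $S\subset(1/8,7/8)^4$ be the part of the zero set of $f^*$ given by
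$$z=1-u-\frac{t\delta^2}{2-tu},\qquad u,t\in(\tfrac14,\tfrac34),\quad \delta\in(0,\tfrac18).\tag{4}$$
Null sets and density points in $S$ refer to Lebesgue measure in $(u,t,\delta)$. Since $\partial z/\partial u\le-1$, the triple $(z,t,\delta)$ is also a smooth coordinate system on $S$. In particular, each level set of each of the four inputs is null.

For $0<r\le1/16$, let $S_r$ be the part of $S$ with $r<\delta<2r$. Let $\nu_r$ be the probability measure on $S_r$ that is uniform in $(u,t,\delta)$. Under $\nu_r$, the inputs $x$ and $y$ each have density at most $2$, and the pair $(z,t)$ has density at most $4$.

All partial derivatives of $f^*$ are positive on $S$. Define the *slope*
$$\kappa=\frac{\partial_tf^*}{\partial_zf^*}=\frac{2\delta^2}{(2-tu)^2}=\frac{2(1-z-u)}{t(2-tu)} .$$
On $S_r$ we have $r^2/2<\kappa<8r^2$. For fixed $(z,t)$, the last expression is strictly decreasing in $u$, and $u$ determines $\delta$. Hence distinct points of $S$ with the same $(z,t)$ have distinct slopes.

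Let $F_n$ be monotonic functions on an open box $B$. Their *agreement set* $E(F_n)$ consists of the points $p\in S\cap B$ such that, for every small $\lambda>0$, eventually
$$F_n(p-\lambda\mathbf 1)<0<F_n(p+\lambda\mathbf 1).\tag{5}$$
By monotonicity, this set is relatively closed in $S\cap B$. Passing to a subsequence can only enlarge it. We will show that $\nu_r(E(F_n))\to0$ as $r\to0$ for sequences from our two classes.

**Lemma 4.** *Let $p$ be a density point of $E(F_n)$, and let $\nabla f^*(p)\cdot v\ne0$. For every sufficiently small $s>0$, the value $F_n(p+sv)$ eventually has the sign of $\nabla f^*(p)\cdot v$.*

*Proof* Write $v=v_0+\gamma\mathbf 1$ with $v_0$ tangent to $S$ at $p$. Then $\gamma$ has the stated sign. By density, there are points $p_s\in E(F_n)$ with $p_s=p+sv_0+o(s)$. If $\gamma>0$, then $p+sv\ge p_s+(\gamma s/2)\mathbf 1$ for small $s$, and (5) applies at $p_s$. The case $\gamma<0$ is symmetric. ∎

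From now on we write $q=(x,y)$. The next lemma uses the cancellation argument of additive conjoint measurement (see, e.g., [3]).

**Lemma 5.** *Let $H_n=P_n-R_n$ be monotonic on an open box, where $P_n$ and $R_n$ are products of nonnegative functions of one input each. Then $E(H_n)$ is null.*

*Proof* Suppose that $(q,z,t)$ and $(q',z,t)$ are density points with slopes $\kappa>\kappa'$. Choose $\alpha\in(\kappa',\kappa)$, and put $a=(z-\alpha s,t+s)$ and $a'=(z+\alpha s,t-s)$. By Lemma 4, for small $s$ and large $n$, the function $H_n$ is positive at $(q,a)$ and $(q',a')$, and negative at $(q,a')$ and $(q',a)$. Dropping the index $n$,
$$P(q,a)P(q',a')>R(q,a)R(q',a')=R(q,a')R(q',a)>P(q,a')P(q',a).$$
The two ends are equal, a contradiction. So each $(z,t)$ carries at most one density point. The Lebesgue density theorem and Fubini's theorem finish the proof. ∎

### 4.3 Bounded Weights Follow Few Slopes

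We begin with a covering estimate of Hardy–Littlewood type.

**Lemma 6.** *Let $g$ be monotonic on $[0,1]$, let $0<2b\le a\le1/8$, and let $M>0$. The set of $z\in(1/8,7/8)$ with*
$$g(z+a)-g(z-a)<M\big(g(z+b)-g(z-b)\big)$$
*has measure at most $8Mb/a$.*

*Proof* Fix an interval of length $a/2$. Let $z_1,\dots,z_k$ be points of the set in this interval, at mutual distances at least $2b$. The intervals $[z_j-b,z_j+b]$ have disjoint interiors and lie in every $[z_i-a,z_i+a]$. Choosing the $i$ that minimizes $g(z_i+b)-g(z_i-b)$ gives $k<M$.

Taking a maximal such family shows that the set has measure at most $4bM$ in this interval. At most $2/a$ such intervals are needed to cover $(1/8,7/8)$. ∎

**Lemma 7.** *Let $F_n(q,z,t)=\sum_k\theta_{n,k}(q)F_{n,k}(z,t)$ be monotonic, where the sums are finite and each $F_{n,k}$ is monotonic. Suppose that on an open rectangle $U$, for some constant $C$,*
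$$0\le\theta_{n,k}(q)\le C\,\theta_{n,k}(q')\qquad\text{for all }n,k\text{ and all }q,q'\in U .$$
*Then $\nu_r\big(E(F_n)\cap\{q\in U\}\big)\to0$ as $r\to0$.*

*Proof* Fix $q_0\in U$ and let $g_n=F_n(q_0,\cdot,\cdot)$. For $q\in U$, every increment of $F_n(q,\cdot,\cdot)$ in $z$ or in $t$ is within a factor $C$ of the same increment of $g_n$. At a given $(z,t)$, put
$$\Delta^z_n(a)=g_n(z+a,t)-g_n(z-a,t),\qquad \Delta^t_n(s)=g_n(z,t+s)-g_n(z,t-s).$$

Let $p=(q,z,t)$ be a density point of $E(F_n)$ with $q\in U$ and slope $\kappa$. For $0<\alpha<\kappa$, choose $h$ with
$$\alpha<h\,\partial_xf^*(p)/\partial_zf^*(p)<\kappa,$$
and put $q_\pm=q\pm(hs,0)$. By Lemma 4, for every small $s$, eventually
$$F_n(q_+,z-\alpha s,t)>0>F_n(q_+,z,t-s),$$
$$F_n(q_-,z+\alpha s,t)<0<F_n(q_-,z,t+s).$$
Subtract the first line from $F_n(q_+,z,t)$, and subtract $F_n(q_-,z,t)$ from the second. In each case a $z$-increment is strictly smaller than a $t$-increment. Transferring both inequalities to $g_n$ and adding gives
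$$\Delta^z_n(\alpha s)<C^2\Delta^t_n(s).\tag{6}$$
For $\beta>\kappa$, choose $h$ with $\kappa<h\,\partial_xf^*(p)/\partial_zf^*(p)<\beta$, and use $\beta$ in place of $\alpha$. All four signs reverse, and we obtain
$$\Delta^t_n(s)<C^2\Delta^z_n(\beta s).\tag{7}$$

Choose a $\sigma$-compact set of density points that has full measure in $E(F_n)\cap\{q\in U\}$. Let $Z_r$ be the projection to $(z,t)$ of its intersection with $S_r$. Then $Z_r$ is measurable, and the probability in the lemma is at most $4|Z_r|$, where $|\cdot|$ denotes area.

Let $r'\le r/6$ and $(z,t)\in Z_r\cap Z_{r'}$. Apply (6) at a point of $S_r$ with $\alpha=r^2/2$, and (7) at a point of $S_{r'}$ with $\beta=8r'^2$. For every small $s$, eventually
$$\Delta^z_n(\alpha s)<C^4\Delta^z_n(\beta s).$$
For fixed $n$ and $s$, Lemma 6 applied at each $t$ bounds the area on which this holds by $8C^4\beta/\alpha$. Fatou's lemma, applied first in $n$ and then along a sequence $s\to0$, gives
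$$|Z_r\cap Z_{r'}|\le128\,C^4(r'/r)^2 .$$

Suppose $|Z_r|\ge\eta>0$ for arbitrarily small $r$. Choose more than $2/\eta$ such scales, so widely separated that the areas of the pairwise intersections sum to less than $1$. The union of these sets then has area greater than $1$, which is impossible. Hence $|Z_r|\to0$. ∎

### 4.4 Steep Calibrators Do Not Help

**Lemma 8.** *Let $F_n\in\mathcal L_m$ have calibrators with values in $(0,1)$. Then $\nu_r(E(F_n))\to0$ as $r\to0$.*

*Proof* We use induction on $m$. For $m=0$ the functions are constant and the agreement set is empty. For $m\ge1$, let $F_n^{i,0}$ and $F_n^{i,1}$ be obtained by fixing the $i$th lattice input to $0$ and to $1$. They lie in $\mathcal L_{m-1}$, so the induction hypothesis applies to them.

*Step 1: Choosing a subsequence.* For the calibrator $c=c_{n,i}$ and $a<b$, define
$$\omega_{n,i}(a,b)=\frac{c(b)}{c(a)}\cdot\frac{1-c(a)}{1-c(b)} .$$
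Both factors are at least $1$, and $\omega_{n,i}$ is multiplicative over adjacent intervals. By a diagonal argument, pass to a subsequence along which:

- the indices $d_i$ in (1) are constant;
- $\omega_{n,i}(a,b)$ converges in $[1,\infty]$ for all $i$ and all rational $a<b$;
- the signs of $c_{n,i}-\frac12$, $F_n^{i,0}$ and $F_n^{i,1}$ at each rational point are eventually constant.

Write $E$ for the agreement set of this subsequence. For each $i$ there is a threshold $\tau_i$ such that eventually $c_{n,i}(a)\le\frac12$ if $a<\tau_i$, and eventually $c_{n,i}(a)\ge\frac12$ if $a>\tau_i$.

Let $O_i$ be the union of the rational intervals $(a,b)$ for which $\lim_n\omega_{n,i}(a,b)<\infty$, and let $W_i=(0,1)\setminus O_i$. Then $\omega_{n,i}$ is bounded in $n$ on each compact interval in $O_i$. It tends to infinity on each interval whose interior meets $W_i$. Let $W_i'$ be the set of points of $W_i$ that are limits of $W_i$ from both sides. The set $W_i\setminus W_i'$ is countable.

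*Step 2: Deleting a steep calibrator.* We claim that, up to a null set,
$$E\cap\{p_{d_i}\in W_i\}\subset E(F_n^{i,0})\cup E(F_n^{i,1}).\tag{8}$$
Discarding a null set, consider only $p\in E$ with $p_{d_i}\in W_i'$ and with $p_{d_j}\ne\tau_j$ for all $j$.

Suppose first that $p_{d_i}<\tau_i$ and $p\notin E(F_n^{i,0})$. Since $F_n^{i,0}\le F_n$, it is the right inequality in (5) that fails. So for some $\lambda>0$ we have $F_n^{i,0}(p+\lambda\mathbf 1)\le0$ infinitely often. By Step 1, $p$ lies in the interior of a box $B$ with rational corners and top corner $b$ such that eventually:

- $F_n^{i,0}(b)\le0$;
- $c_{n,j}\le\frac12$ on $B$ for $j\in I$, and $c_{n,j}\ge\frac12$ on $B$ for $j\notin I$, where $I$ is a fixed set containing $i$.

There are only countably many such boxes. So we fix one, and show that the points $p$ under consideration in its interior form a null set.

We first compare $F_n$ on $B$ with a difference of maxima of products. Take $n$ large and drop it from the notation. Write $G=G^0+c_iN$, where $G^0$ and $G^1=G^0+N$ are the faces of $G$ at $c_i=0$ and $c_i=1$. The lattice $N$ has a nonnegative table.

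For $\xi\in B$, let $c$ be the vector of calibrated values at $\xi$, and let $\bar c$ be the vector at $b$. Let $c'$ agree with $c$ on $I$ and with $\bar c$ off $I$. Put $Q=-G^0(c)$. Since $c\le c'\le\bar c$ and $G^0(\bar c)\le0$, we have $Q\ge0$ and
$$N(c)=G^1(c)+Q\le G^1(c')+Q\le N(c')+Q .$$
For $j\notin I$ we have $\bar c_j\le2c_j$ and $1-\bar c_j\le1-c_j$. Hence $N(c')\le2^mN(c)$. Using $F=c_iN(c)-Q$ and $c_i\le\frac12$, we get
$$2^{-m}c_iN(c')-Q\;\le\;F\;\le\;c_iN(c')-Q/2 .\tag{9}$$

The function $N(c')$ is a lattice in the inputs indexed by $I\setminus\{i\}$, with table values $N_A\ge0$ for $A\subset I\setminus\{i\}$. Define
$$P_A=N_A\,c_i\prod_{j\in A}c_j,\qquad P=\max_AP_A .$$
The omitted factors $1-c_j$ lie in $[\frac12,1]$, so $2^{-m}P\le c_iN(c')\le2^mP$.

For $j\ne i$, put $e_j=1-c_j/\bar c_j\in[0,1]$. As a function of $e\in[0,1]^{m-1}$, the quantity $Q$ is a nonnegative monotonic lattice. Denote its table values by $Q_T$, and define
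$$R_T=Q_T\prod_{j\in T}e_j,\qquad R=\max_TR_T .$$
Clearly $Q\le2^mR$. Setting $e_j=0$ for $j\notin T$ shows that $Q\ge R_T$, and so $Q\ge R$.

Substituting in (9) gives $4^{-m}P-2^mR\le F\le2^mP-R/2$. With $C=8^m$, we conclude that on $B$,
$$F>0\ \Rightarrow\ R<CP,\qquad\qquad F<0\ \Rightarrow\ P<CR .\tag{10}$$
Each $P_A$ is $c_i$ times a nonnegative monotonic function of $\xi$, and each $R_T$ is nonincreasing in $\xi$.

Next, steepness removes the constant $C$. Given a small $\lambda>0$, use $p_{d_i}\in W_i'$ to choose $\lambda'\in(0,\lambda)$ such that $W_i$ meets both $(p_{d_i}-\lambda,\,p_{d_i}-\lambda')$ and $(p_{d_i}+\lambda',\,p_{d_i}+\lambda)$. Since $c_{n,i}\le\frac12$, the second factor in $\omega_{n,i}$ is at most $2$. So $c_{n,i}$ eventually grows by a factor of at least $C$ across each of these intervals. By (5) at $\lambda'$ and by (10), eventually
$$P(p+\lambda\mathbf 1)\ge CP(p+\lambda'\mathbf 1)>R(p+\lambda'\mathbf 1)\ge R(p+\lambda\mathbf 1),$$
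$$P(p-\lambda\mathbf 1)\le C^{-1}P(p-\lambda'\mathbf 1)<R(p-\lambda'\mathbf 1)\le R(p-\lambda\mathbf 1).$$
Thus $p$ is in the agreement set of $P-R=\max_A\min_T(P_A-R_T)$.

For this box only, pass to a further subsequence along which the signs of all $P_A-R_T$ at the rational points of $B$ are eventually constant. Take rational points $a_k\to p$ and $b_k\to p$ with $a_k<p<b_k$ in every coordinate. For each $k$, some $A$ makes $P_A-R_T$ eventually positive at $b_k$ for all $T$. For that $A$, some $T$ makes it eventually negative at $a_k$.

One pair $(A,T)$ occurs for infinitely many $k$, and by monotonicity $p\in E(P_A-R_T)$. By Lemma 5, the union of these finitely many agreement sets is null.

If $p_{d_i}>\tau_i$ and $p\notin E(F_n^{i,1})$, apply the same construction to $-F_n(\mathbf 1-\xi)$ at the point $\mathbf 1-p$. This function has lattice $-G_n(\mathbf 1-c)$ and calibrators $1-c_{n,j}(1-\cdot)$. The construction does not use the shape of $S$ until Lemma 5 is invoked. Reflecting back again gives monotonic differences of two products, to which that lemma applies. This proves (8).

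*Step 3: The remaining points.* Let $O^x$ be the intersection of the $O_i$ over the calibrators that read $x$, or $(0,1)$ if there are none. Define $O^y$ in the same way. Given $\eta>0$, cover all but measure $\eta$ of $O^x$ by finitely many open intervals whose closures lie in $O^x$. Do the same for $O^y$.

Let $U$ be a product of two such intervals. Expand $G_n$ in the lattice inputs that read $x$ or $y$. This writes $F_n$ as $\sum_k\theta_{n,k}(q)F_{n,k}(z,t)$ with monotonic $F_{n,k}$. On $U$, each factor $c_{n,j}$ or $1-c_{n,j}$ of $\theta_{n,k}$ varies by a factor bounded in $n$. So Lemma 7 applies to $U$.

By (8) and the density bounds for $x$ and $y$,
$$\nu_r(E)\le\sum_{i=1}^m\Big(\nu_r\big(E(F_n^{i,0})\big)+\nu_r\big(E(F_n^{i,1})\big)\Big)+4\eta+\sum_U\nu_r\big(E\cap\{q\in U\}\big).$$
The first sum tends to zero by induction, and the second by Lemma 7. Since $\eta$ is arbitrary, the lemma follows. ∎

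### 4.5 Monotonic Splines

Let $\Sigma$ be the plane $\ell=\delta=0$. The measures $\nu_r$ concentrate near it as $r\to0$.

**Lemma 9.** *No nonzero polynomial multiple of $f^*$ is monotonic on an open box that meets $\Sigma$. Consequently, $\nu_r(E(F_n))\to0$ for every sequence $F_n\in\mathcal P_m$.*

*Proof* Use coordinates $(\ell,\delta,u,t)$, in which $\partial_z$ becomes $\partial_\ell$ and $\partial_t$ is unchanged. Let $\pi\neq0$ be a multiple of $f^*$. Let $\pi_k$ be its nonzero homogeneous part of lowest degree $k$ in $(\ell,\delta)$. By (2), $\pi_k$ is divisible by $(2-tu)\ell$. So neither $\partial_\ell\pi_k$ nor $\partial_t\pi_k$ is the zero polynomial.

Suppose $\pi$ is monotonic near a point of $\Sigma$. Scaling $(\ell,\delta)$ toward zero shows that both derivatives of $\pi_k$ are nonnegative for all $(\ell,\delta)\in\mathbb R^2$ and all $(u,t)$ in an open set. They are homogeneous in $(\ell,\delta)$ of degrees $k-1$ and $k$. One of these degrees is odd, and a nonnegative form of odd degree vanishes. This contradiction proves the first statement.

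For the second, pass to a subsequence along which the knots converge. The limiting knots cut the cube into finitely many open boxes. For each such box $B$ there are polynomials $\pi_n$ of degree at most $m$ such that, on each compact subset of $B$, eventually $F_n=\pi_n$.

If $\pi_n=0$ infinitely often, then $E(F_n)\cap B$ is empty. Otherwise, after positive rescaling and passing to a subsequence, $\pi_n\to\pi\ne0$. The limit is monotonic on $B$, and by (5) it vanishes on $E(F_n)\cap B$.

If this set is not null, then $\pi$ vanishes identically under the substitution (4). As a polynomial in $z$, $f^*$ has degree one and coprime coefficients, since $2-tu$ and $t\delta^2$ are coprime. By Gauss's lemma, $f^*$ divides $\pi$. Hence $B$ does not meet $\Sigma$.

A point of $S_r$ is within $2r$, in the maximum norm, of $(u,u,1-u,t)\in\Sigma$. For almost every $(u,t)$, this point of $\Sigma$ lies in one of the other open boxes. So $\nu_r(B)\to0$ by dominated convergence. The walls of the boxes are null, which completes the proof. ∎

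### 4.6 From Agreement Sets to a Hard Distribution

It remains to find one distribution that is hard for all models at once. This is a minimax step in the spirit of Yao [12].

*Proof of Theorem 2* Let $\mathcal F$ consist of $\mathcal P_m$ and those members of $\mathcal L_m$ whose calibrators take values in $(0,1)$. On any finite set, a member of $\mathcal L_m\cup\mathcal P_m$ gives the same labels as some member of $\mathcal F$ that does not vanish there. To find it, subtract a small positive constant, and replace each calibrator $c$ by $\eta+(1-2\eta)c$ with $\eta$ small. So it suffices to prove (3) for $F\in\mathcal F$ with both inequalities strict.

For $F\in\mathcal F$ and $p\in S$, let $h_F(p)$ be the infimum of the $\lambda\in(0,1/8]$ with
$$F(p-\lambda\mathbf 1)<0<F(p+\lambda\mathbf 1),$$
or $1/8$ if there is none. By monotonicity, $h_F$ is 1-Lipschitz in the maximum norm. By the Arzelà–Ascoli theorem, the uniform closure $\mathcal H$ of these functions is compact.

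If $h=\lim h_{F_n}$, then $\{h=0\}\subset E(F_n)$. A subsequence of $F_n$ satisfies the hypothesis of Lemma 8 or of Lemma 9. So $\nu_r\{h=0\}\to0$ for every $h\in\mathcal H$.

Let $\mu$ be any Borel probability measure on $\mathcal H$. By Fubini's theorem and dominated convergence,
$$\inf_{p\in S}\mu\{h:h(p)=0\}\le\lim_{r\to0}\int\nu_r\{h=0\}\,d\mu(h)=0 .$$
For $p\in S$ and $\lambda\in(0,1/8]$, define the continuous function $\psi_{p,\lambda}(h)=\max\{0,\,2-h(p)/\lambda\}$ on $\mathcal H$. As $\lambda\to0$, it decreases to twice the indicator of $h(p)=0$. Therefore
$$\inf_{p,\lambda}\int\psi_{p,\lambda}\,d\mu=0\qquad\text{for every }\mu .\tag{11}$$

We claim that some finite convex combination $\sum_jw_j\psi_{p_j,\lambda_j}$ is less than $\varepsilon$ everywhere on $\mathcal H$. Otherwise, the convex hull of the $\psi_{p,\lambda}$ is disjoint from the open convex set $\{g\in C(\mathcal H):g<\varepsilon\}$. The Hahn–Banach and Riesz theorems then give a nonzero signed measure $\mu$ with
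$$\int g\,d\mu\le\int\psi_{p,\lambda}\,d\mu\qquad\text{for all }g<\varepsilon\text{ and all }p,\lambda .$$
The left side is bounded above, so $\mu\ge0$. After normalizing $\mu$, we get $\int\psi_{p,\lambda}\,d\mu\ge\varepsilon$ for all $p$ and $\lambda$, contradicting (11).

Give $p_j$ probability $w_j$, and let $\lambda=\min_j\lambda_j$. If $F(p_j-\lambda\mathbf 1)<0<F(p_j+\lambda\mathbf 1)$, then $h_F(p_j)\le\lambda_j$, so $\psi_{p_j,\lambda_j}(h_F)\ge1$. The total weight of such $j$ is less than $\varepsilon$, which proves (3).

Finally, the target labels $p_j+\lambda\mathbf 1$ positive and $p_j-\lambda\mathbf 1$ negative. Outside the event in (3), at least one of these two points is mislabeled. ∎

## 5 How Tight Is the Lower Bound?

Theorem 1 shows that four inputs are needed. The distribution must also depend on $m$, since any finite monotonic data set is fitted by $\sum_a\prod_dI_{\xi_d\ge a_d}$, summed over its positive points $a$.

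The hard targets are not confined to a null set. For small $\eta>0$, the lattice $f^*+\eta(x+y+t)$ gives the same labels on the distribution of Theorem 2. It has positive derivatives in $x,y,z$. Wherever it is nonnegative at $t=0$, we have $\ell\ge-\eta u$, so it is at least $\eta$ at $t=1$. By compactness, every nearby lattice that is positive at $(x,y,z,0)$ is positive at $(x,y,z,1)$, and so is a monotonic classifier. For each $m$ and $\varepsilon$, the error bound therefore holds for a nonempty open set of tables.

### 5.1 Multiplying Clipped Hidden Units Escapes the Bound

**Proposition 10.** *The classifier $I_{f^*>0}$ equals $I_{F>0}$ for a monotonic deep lattice network $F$ built from affine maps with nonnegative weights, piecewise linear calibrators, and two five-input multilinear lattices.*

*Proof* Let $X=x+z-1$ and $Y=y+z-1$, and write $a_+=\max\{a,0\}$. Expanding (2) gives
$$f^*=tX^2+\ell(2-tx-tX)=tY^2+\ell(2-ty-tY).$$
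The lattice $G(t,x,a,a',b)=taa'-(1-b)(2-tx-ta)$ is monotonic on $[0,1]^5$. With $b=\min\{1,1+\ell\}$, put
$$F=\ell_++G(t,x,X_+,X_+,b)_++G(t,y,Y_+,Y_+,b)_+ .$$
If $\ell>0$, both $F$ and $f^*$ are positive. Now let $\ell\le0$. The first lattice equals $f^*$ when $X>0$ and is nonpositive otherwise. The same holds for the second lattice and $Y$. Finally, if $X,Y\le0$, then $F=0$ and $f^*\le f^*(1-z,1-z,z,t)=0$. ∎

### 5.2 Why the Earlier Simulations Showed No Gap

The four-input targets in [6] were random tables that satisfied the sufficient quadratic conditions of that paper. For a table without zero entries, those conditions provide numbers $\alpha_d>0$ such that each entry on the lower face in direction $d$ is at most $\alpha_d$ times its upper neighbor.

The rescaled table $v_k\prod_d\alpha_d^{k_d}$ is then monotonic. With the calibrators
$$c_d(\xi_d)=\frac{\xi_d}{\xi_d+\alpha_d(1-\xi_d)},$$
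it computes $f(\xi)\prod_d\alpha_d/\big(\xi_d+\alpha_d(1-\xi_d)\big)$, which has the sign of $f$. So every target in those simulations was itself a thresholded calibrated monotonic lattice.

## 6 Conclusions

We asked how far calibration can replace direct optimization over monotonic lattice classifiers. On finite data off the zero set of the target, it can do so without loss for three inputs. For four inputs, a table that violates a single linear constraint holds every fixed-size ensemble of calibrated monotonic lattices arbitrarily close to chance on a suitable distribution.

This is a worst-case result. The hard distribution lies close to the decision boundary, and our proof gives no explicit bound on its support size or margin. It does not contradict the hypothesis of [6] about typical data.

It does show that the kind of added flexibility matters. No finite number of extra cells or ensemble members represents our target, whereas clipping hidden units before a multilinear lattice does. We do not know whether such deep networks, with size depending only on $D$, represent every monotonic lattice classifier.
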